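# The exact minimal penalty for selecting the number of communities in dense Hawkes and stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The number of communities in a network is often chosen by penalized likelihood. In classical problems, the Hannan–Quinn penalty, of order $\log\log n$, is the smallest that gives strong consistency. We show that this principle fails for block models, and we find the exact replacement. We consider dense undirected networks with $n\to\infty$ nodes and integrate the community labels out of the likelihood. The dyads follow a regular $d$-parameter family on a compact box. This covers the stochastic block model ($d=1$) and the community Hawkes independent pairs model on a fixed time window ($d=3$). If there are $K_0$ communities and $K>K_0$ are fitted, the log-likelihood ratio divided by $\log n$ has almost sure upper limit $(K-K_0)\{d(K+1)+2\}/4$. We prove that BIC is strongly consistent with no upper bound on $K$. For $d=1$, a multiple of the BIC penalty is strongly consistent for every true model if the multiplier exceeds $1/2$, and is not if it is below $1/2$. The Hannan–Quinn criterion selects $K_0$ with probability tending to zero whenever $K_0+2$ is a candidate.

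**Key words and phrases:** Community structure; Hawkes process; Information criterion; Minimal penalty; Stochastic block model.

## 1. Introduction

Block models describe a network through a partition of its nodes into communities. The stochastic block model (SBM, Holland et al. (1983)) does so for binary links. Its continuous-time counterparts attach a point process to each node pair, such as a Poisson process (Matias et al. (2018)) or a Hawkes process (Arastuie et al. (2020)). In all of them, the number of communities $K$ has to be selected from the data.

The usual tool is an information criterion. Since a heavy penalty hides weak communities, one wants the smallest penalty that still finds the true order eventually, with probability one. For autoregressions this penalty is of order $\log\log n$ (Hannan and Quinn (1979)). The same rate appears for Markov chains (van Handel (2011)) and for location mixtures, despite their loss of identifiability (Gassiat and van Handel (2013)). Shi and Dai (n.d.) select the number of communities in their heterogeneous Hawkes model by the Hannan–Quinn criterion (HQ). They motivate it as the strongly consistent criterion whose penalty grows most slowly with network size. This raises the question of whether the classical principle holds as a network gains nodes.

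Existing results for networks give sufficient penalties. Wang and Bickel (2017) use one of order $K^2n\log n$. Hu et al. (2020), who maximize over the labels, add a term of order $n\log K$ to BIC. Cerqueira and Leonardi (2020) obtain strong consistency for a Krichevsky–Trofimov estimator with a penalty of order $K^3\log n$, and Cerqueira and Baptistão (2026) study normalized likelihoods. A recent preprint (arXiv:2612.10641) proves that order $K^3\log n$, a factor $K$ above BIC, suffices for penalized likelihood. Several of these results allow sparse networks, which we do not treat. To our knowledge, even for the dense SBM, neither the strong consistency of BIC nor the necessity of a $\log n$ penalty was known.

This paper determines the boundary exactly. To see why networks differ from mixtures, consider a network with no communities. It contains exponentially many groups of nodes, and a few of them interact unusually by chance. The best groups explain just enough to pay for the probability of their own labels. Each has its own best-fitting parameter, and polynomially many parameters can be told apart. Maximizing over the parameter therefore gains a power of $n$ in likelihood.

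Our contributions concern dense block models with a compact parameter set and integrated labels. First, we find the exact almost sure upper growth rate of the overfitted likelihood ratio. Second, we derive the minimal penalty, including its constant, and prove that BIC is strongly consistent without a bound on $K$. Finally, we show that HQ is not even weakly consistent once $K_0+2$ is a candidate.

Section 2 reviews the models. Section 3 defines a common framework and the selection procedure. Section 4 states the results, Section 5 applies them, and Section 6 discusses their limits. The proofs are in the Supplement.

## 2. Background

### 2.1 Notations

We write $[K]=\{1,\dots,K\}$. The network has nodes $1,\dots,n$, and a dyad is an unordered pair of distinct nodes. The observation on a dyad is $X_{ij}=X_{ji}$, and $\mathbf X$ collects these observations. The true community of node $i$ is $c_i$, and $\mathbf z\in[K]^n$ denotes a candidate labeling. The Euclidean norm is $|\cdot|$.

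### 2.2 Block models for static networks

In the SBM, $X_{ij}$ indicates a link. Given the labels, the links are independent Bernoulli variables whose means depend only on $(c_i,c_j)$. Replacing the Bernoulli law by the Poisson law gives a model for counts.

### 2.3 Hawkes process and CHIP model

In a continuous-time network, $X_{ij}$ is the set of interaction times in a window $[0,T]$. We use the undirected form of the community Hawkes independent pairs (CHIP) model of Arastuie et al. (2020). Given the labels, the dyads are independent Hawkes processes (Hawkes (1971)), started with empty history, with intensities
$$
\lambda_{ij}(t)=\mu_{c_ic_j}+\sum_{s\in X_{ij},\,s<t}\alpha_{c_ic_j}e^{-\beta_{c_ic_j}(t-s)} .
$$
Shi and Dai (n.d.) extend this model with node-specific popularity parameters in the baseline.

## 3. Block model with general dyads

### 3.1 Definition

Let $\{f_\eta:\eta\in\Xi\}$, $\Xi\subset\mathbb R^d$, be a family of densities for one dyad. A parameter $\theta=(\pi,\boldsymbol\eta)\in\Theta_K$ consists of a probability vector $\pi$ on $[K]$ and a symmetric array $(\eta_{ab})$ with entries in $\Xi$. The labels are independent with law $\pi$. Given the labels, the $X_{ij}$ are independent with densities $f_{\eta_{c_ic_j}}$.

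This defines a network on all positive integers, of which we observe the first $n$ nodes. The dyad laws do not change with $n$, which is what we mean by dense. The likelihood is
$$
\mathcal L_n(\theta)=\sum_{\mathbf z\in[K]^n}\pi^{\mathbf z}\,p_{\boldsymbol\eta}(\mathbf X\mid\mathbf z),\qquad
\pi^{\mathbf z}=\prod_i\pi_{z_i},\qquad
p_{\boldsymbol\eta}(\mathbf X\mid\mathbf z)=\prod_{i<j}f_{\eta_{z_iz_j}}(X_{ij}).
$$

### 3.2 Selection procedure

Put $\ell_n(K)=\sup_{\theta\in\Theta_K}\log\mathcal L_n(\theta)$. The estimator $\widehat K_n$ is the smallest maximizer of $\ell_n(K)-\mathrm{pen}_n(K)$. The candidates are either all positive integers or a fixed finite set containing the true order.

There are $dK(K+1)/2$ dyad parameters, informed by order $n^2$ observations, and $K-1$ proportions, informed by $n$. The BIC penalty, counted as in Daudin et al. (2008) and without terms constant in $n$, is
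$$
\mathrm{pen}^{\rm BIC}_n(K)=\Big\{\frac{dK(K+1)}2+\frac{K-1}2\Big\}\log n .
$$
By HQ we mean any penalty $a(K)\log\log n$. Replacing $n$ by the number of dyads or events does not affect our conclusions.

## 4. Theoretical analysis

### 4.1 Growth of the likelihood ratio

Suppose the network is generated by $\theta^0=(\pi^0,\boldsymbol\eta^0)\in\Theta_{K_0}$.

**Assumption 1.** The set $\Xi$ is a compact box. The densities are positive, distinct parameters give distinct laws, and the Fisher information $I(\eta)$ is nonsingular on $\Xi$.

**Assumption 2.** The function $\log f_\eta(x)$ is three times continuously differentiable in $\eta$. Its derivatives of orders one to three are bounded by a function $F(x)$ with $\sup_\eta \mathrm E_\eta e^{tF}<\infty$ for some $t>0$.

**Assumption 3.** All $\pi^0_a$ are positive, all $\eta^0_{ab}$ lie in the interior of $\Xi$, and the rows of $\boldsymbol\eta^0$ are distinct.

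The first two assumptions concern a single dyad and are verified in Section 5. The third makes $K_0$ the true order. No rank or assortativity condition is needed. Define
$$
D(K_0,K)=\frac{(K-K_0)\{d(K+1)+2\}}4 .
$$

**Theorem 1.** *Under Assumptions 1–3, for every fixed $K>K_0$,*
$$
\limsup_{n\to\infty}\frac{\ell_n(K)-\ell_n(K_0)}{\log n}=D(K_0,K)\qquad\text{almost surely.}
$$

The constant has a simple interpretation. With $m=K-K_0$ extra groups, one counts the parameter values that are hard to distinguish from the truth, yet could be distinguished from each other if the groups were revealed.

| Parameters | Number | Distinguishable values of each |
|---|---|---|
| Sizes of the extra groups | $m$ | $n^{1/2}$ |
| Interactions among the extra groups | $dm(m+1)/2$ | $n^{1/2}$ |
| Average interactions with the true communities | $dmK_0$ | $n^{1/4}$ |

The last range is shorter because these parameters inflate the variance of the node degrees. The product of all the counts is $n^{D(K_0,K)}$.

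### 4.2 Consistency of model selection

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(a) Let $\mathrm{pen}_n(K)=a(K)\log n$, where $a(K)-a(K_0)>D(K_0,K)$ for every candidate $K>K_0$. If all positive integers are candidates, suppose also that $\liminf_K a(K)/K^2>d/4$. Then almost surely $\widehat K_n=K_0$ for all large $n$.*

*(b) Let the penalty be arbitrary, possibly random. Suppose that for some candidate $K>K_0$, almost surely,*
$$
\limsup_n\frac{\mathrm{pen}_n(K)-\mathrm{pen}_n(K_0)}{\log n}<D(K_0,K).
$$
*Then almost surely $\widehat K_n\ne K_0$ for infinitely many $n$.*

A usable penalty cannot depend on $K_0$. Since
$$
D(1,K)-D(1,K_0)=\frac{(K-K_0)\{d(K+K_0)+2\}}4\ \ge\ D(K_0,K),
$$
the case $K_0=1$ is the binding one, and Theorem 2 gives the following.

**Corollary 1.** *Suppose Assumptions 1–2 hold and all positive integers are candidates. The penalty $\gamma D(1,K)\log n$ is strongly consistent for every $\theta^0$ satisfying Assumption 3 if $\gamma>1$. If $0<\gamma<1$, it fails for every such $\theta^0$ with $K_0=1$. BIC is strongly consistent for every $\theta^0$ satisfying Assumption 3.*

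Theorem 2(b) shows that HQ errs infinitely often. The next result shows that it errs at a typical large $n$.

**Theorem 3.** *Under Assumptions 1–3, there is $\gamma>0$ such that*
$$
\mathrm P\{\ell_n(K_0+2)-\ell_n(K_0)\ge\gamma\log n\}\to1 .
$$
*Hence, if $K_0+2$ is a candidate and the penalty is $o(\log n)$ for each $K$, then $\mathrm P(\widehat K_n=K_0)\to0$.*

Our upper bounds refine the mixture arguments of Gassiat and Boucheron (2003) and Cerqueira and Leonardi (2020). The lower bounds use the truncated second moment method for planted submatrices (Butucea and Ingster (2013); Arias-Castro and Verzelen (2014)), in a regime related to the all-or-nothing transition of Niles-Weed and Zadik (2020). Those calculations locate a threshold to leading exponential order. We reach polynomial precision by stopping the growing network when a likelihood ratio first becomes large, and by showing that nearby labelings cannot support different parameters.

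## 5. Examples

### 5.1 Hawkes networks

Fix $T$, and let $\eta=(\mu,\alpha,\beta)$ range over a compact box in $(0,\infty)^3$. With respect to the unit-rate Poisson process,
$$
\log f_\eta(x)=\sum_{t\in x}\log\lambda(t)-\int_0^T\{\lambda(t)-1\}\,dt .
$$
Each derivative of $\lambda(t)$ of order at most three is bounded by a constant times $\lambda(t)$. We may therefore take $F(x)=C(1+\#x)$. The count $\#x$ is dominated by a linear birth process at time $T$, which has a geometric tail. This gives Assumption 2.

The density of the empty configuration determines $\mu$. The density of a single event at time $T-u$ then determines
$$
(\alpha/\beta)(1-e^{-\beta u})=\alpha u-\alpha\beta u^2/2+\cdots,
$$
and hence $\alpha$ and $\beta$. Differentiating these expressions shows that no nonzero direction has zero score. This gives Assumption 1. No stationarity condition is needed.

For the CHIP model, the constant in Theorem 1 is thus $(K-K_0)(3K+5)/4$.

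### 5.2 Binary and Poisson networks

Assumptions 1–2 hold with $d=1$ for Bernoulli means in a compact subinterval of $(0,1)$, and for Poisson means in a compact subinterval of $(0,\infty)$. The constant is $(K-K_0)(K+3)/4$. For two communities fitted to an Erdős–Rényi graph, it is $5/4$. Moreover,
$$
\mathrm{pen}^{\rm BIC}_n(K)-\mathrm{pen}^{\rm BIC}_n(1)=\tfrac12(K-1)(K+3)\log n=2D(1,K)\log n .
$$
The minimal penalty is therefore exactly half of BIC.

## 6. Discussion

We have shown that in dense block models the smallest strongly consistent penalty grows like $\log n$, and we have found its constant.

The results concern the global maximum of the integrated likelihood, for which each candidate model has fixed dimension. Shi and Dai (n.d.) treat labels and popularities as parameters, and their penalty carries a factor equal to the number of nodes. We do not claim that their criterion is inconsistent. What fails is the general principle that the Hannan–Quinn rate marks the boundary for growing networks.

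We do not treat sparse networks, unknown node heterogeneity, or penalties exactly on the boundary. Theorems 1 and 3 give the order of the likelihood ratio in probability for $K\ge K_0+2$, but not its constant. An algorithm that stops at a local maximum may also overfit less than the global maximizer does.

## Supplement

Throughout, $C$ and $\kappa$ denote large and small positive constants that may change between occurrences. They depend on the dyad family, on $\theta^0$, and on $K$ when $K$ is fixed.

We use the following standard inequalities, together with Hoeffding's inequality and the Berry–Esseen theorem.

- **Ville.** A nonnegative martingale with mean one ever exceeds $x$ with probability at most $1/x$.
- **Bennett, maximal form.** For independent centered variables bounded by one, with total variance at most $v$, some partial sum exceeds $x$ with probability at most $\exp\{-(x/2)\log(1+x/v)\}$.
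- **Hanson–Wright** (Rudelson and Vershynin (2013)). A quadratic form with matrix $M$ in independent, centered, bounded variables deviates from its mean by $x$ with probability at most $2\exp\{-\kappa\min(x^2/\|M\|_F^2,\,x/\|M\|)\}$.

### S1. Preliminaries

Write $\mathrm P_0$ for the true law and $p_n^*=(\pi^0)^{\mathbf c}p_{\boldsymbol\eta^0}(\mathbf X\mid\mathbf c)$ for the true complete likelihood. Then
$$
p_n^*\le\mathcal L_n(\theta^0)\le e^{\ell_n(K_0)}. \tag{1}
$$
Call $\mathbf c$ *balanced* if each community size is within $\sqrt n\log n$ of $n\pi_a^0$. By the Borel–Cantelli lemma, almost surely for all large $n$, $\mathbf c$ is balanced and $\max_{i<j\le n}F(X_{ij})\le C\log n$.

**Lemma 1.** *(a) There is a bounded vector-valued function $\phi$ such that $\bar\phi(\eta)=\mathrm E_\eta\phi$ satisfies $\kappa|\eta-\eta'|\le|\bar\phi(\eta)-\bar\phi(\eta')|\le C|\eta-\eta'|$. Consequently $\int\sqrt{f_\eta f_{\eta'}}\le e^{-\kappa|\eta-\eta'|^2}$.*

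*(b) Fix an interior $\eta$, with score $S$ and information $I$. Put $r_\Delta=f_{\eta+\Delta}/f_\eta$ and $|\Delta|_I^2=\Delta^\top I\Delta$. For small $\Delta,\Delta'$ and for $t,t'$ in a fixed bounded set,*
$$
\log\mathrm E_\eta\big(r_\Delta^{t}r_{\Delta'}^{t'}\big)=\tfrac12\big(|t\Delta+t'\Delta'|_I^2-t|\Delta|_I^2-t'|\Delta'|_I^2\big)+O(|\Delta|^3+|\Delta'|^3).
$$
*Also $\|r_\Delta-1-\Delta^\top S\|_{L^2(f_\eta)}=O(|\Delta|^2)$. Under $f_{\eta+\Delta}$, the score $S$ has mean $I\Delta+O(|\Delta|^2)$ and covariance $I+O(|\Delta|)$.*

*Proof.* By Assumption 2, $\eta\mapsto f_\eta$ is continuously differentiable into $L^1$. The quotients $(f_\eta-f_{\eta'})/|\eta-\eta'|$, together with the derivatives in unit directions, thus form a compact subset of $L^1$. By Assumption 1 this set omits zero. Each member $g$ has a neighborhood on which integration against $\operatorname{sign}g$ is bounded away from zero. A finite subcover supplies the coordinates of $\phi$. The affinity bound follows because Hellinger distance dominates a multiple of total variation. Part (b) is Taylor's formula, with remainders controlled by the exponential moment of $F$. ∎

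Define $\mathcal E(\mathbf z,\boldsymbol\eta)=\sum_{i<j}|\eta_{z_iz_j}-\eta^0_{c_ic_j}|^2$. Rounding $\boldsymbol\eta$ to a *fine grid* of mesh $n^{-3}$, which has at most $n^{CK^2}$ points, changes both $\mathcal E$ and $\log p_{\boldsymbol\eta}(\mathbf X\mid\mathbf z)$ by at most one for large $n$.

**Lemma 2.** *There is $C$, independent of $K$, such that almost surely for all large $n$ and all $K,\mathbf z,\boldsymbol\eta$,*
$$
\mathcal E(\mathbf z,\boldsymbol\eta)\ge E_{n,K}:=C\{n\log(2K)+K^2\log n\}\quad\Longrightarrow\quad p_{\boldsymbol\eta}(\mathbf X\mid\mathbf z)\le e^{-n}p_n^* .
$$

*Proof.* We have $(\pi^0)^{\mathbf c}\ge e^{-C'n}$. Apply Markov's inequality to the square root of the likelihood ratio, given $\mathbf c$. By Lemma 1(a), the event $p_{\boldsymbol\eta}(\mathbf X\mid\mathbf z)>e^{-n-1}p_n^*$ has probability at most $\exp(C''n-\kappa\mathcal E)$. Sum over the $K^n$ labelings, the fine grid, $K$ and $n$. ∎

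We also need a coarser rounding. Let $\mathbf z$ have class sizes $n_h$. For each block $(h,h')$ that contains a dyad, divide $\Xi$ into equal cells of diameter at most $C/(\sqrt{n_hn_{h'}}\log n)$. Choose a random corner of the cell containing $\eta_{hh'}$, with mean $\eta_{hh'}$. By Taylor's formula, the expected loss in log-likelihood is $O(1/\log n)$ per block. Hence some array $\boldsymbol\eta'$ of corners satisfies
$$
p_{\boldsymbol\eta}(\mathbf X\mid\mathbf z)\le e^{K^2}p_{\boldsymbol\eta'}(\mathbf X\mid\mathbf z). \tag{2}
$$

Finally, let $w(\mathbf z)$ be the reciprocal of the number of labelings with the same class sizes as $\mathbf z$. Then $\pi^{\mathbf z}\le w(\mathbf z)$ and $\sum_{\mathbf z}w(\mathbf z)\le(n+1)^K$.

### S2. Upper bounds

**Proposition 1.** *Fix $K\ge K_0$. Almost surely for all large $n$,*
$$
\ell_n(K)\le\log p_n^*+D(K_0,K)\log n+C\log\log n .
$$

*Proof.* We may restrict $\boldsymbol\eta$ to the fine grid. By Lemma 2, we may keep only labelings with $\mathcal E\le Cn$.

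*Step 1: a given $(\mathbf z,\boldsymbol\eta)$ has $\mathcal E\le Cn$ for at most $n^C$ balanced vectors $\mathbf c$.* If $\mathbf c,\mathbf c'$ are two such vectors, then $\sum_{i<j}|\eta^0_{c_ic_j}-\eta^0_{c'_ic'_j}|^2\le Cn$. For each $a$, choose $\sigma(a)$ so that at least $\kappa n$ nodes have $(c_i,c_i')=(a,\sigma(a))$. Then $\eta^0_{ab}=\eta^0_{\sigma(a)\sigma(b)}$ for all $a,b$. Since the rows are distinct, $\sigma$ is a permutation, and each node with $c_i'\ne\sigma(c_i)$ contributes at least $\kappa n$ to the sum. There are therefore at most $C$ such nodes.

*Step 2: a typical event.* Put $\phi_{ij}=\phi(X_{ij})-\bar\phi(\eta^0_{c_ic_j})$ and
$$
R_{ib}=\sum_{j\ne i,\ c_j=b}\phi_{ij},\qquad U=\sum_{i,b}|R_{ib}|^2-\sum_{i\ne j}|\phi_{ij}|^2 .
$$
Let $\mathcal A_{\mathbf c}$ be the event that, for all $i,a,b$,
$$
|R_{ib}|\le\sqrt n\log n,\qquad\Big|\sum_{i:\,c_i=a}R_{ib}\Big|\le n\log n,\qquad U\le n^{3/2}\log^2n .
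$$
In each coordinate of $\phi$, the statistic $U$ is a quadratic form in the dyads. Its matrix has zero diagonal and $O(n)$ bounded nonzero entries per row. By the Hoeffding and Hanson–Wright inequalities, $\mathcal A_{\mathbf c}$ fails under $\mathrm P_0$ with probability at most $e^{-\kappa\log^2n}$.

Call $(\mathbf z,\boldsymbol\eta)$ *compatible* with $\mathbf c$ if $\mathcal E\le Cn$ and $\mathrm P_{\boldsymbol\eta}(\mathcal A_{\mathbf c}\mid\mathbf z)\ge n^{-B}$, where $B$ is a large constant. Let $\Sigma$ be the sum of $w(\mathbf z)p_{\boldsymbol\eta}(\mathbf X\mid\mathbf z)$ over the incompatible pairs with $\mathcal E\le Cn$. Then
$$
\mathrm E_0\big(\Sigma/p_n^*;\ \mathbf c\text{ balanced},\ \mathcal A_{\mathbf c}\big)=\sum_{\boldsymbol\eta,\mathbf z}w(\mathbf z)\sum_{\mathbf c}\mathrm P_{\boldsymbol\eta}(\mathcal A_{\mathbf c}\mid\mathbf z)\le n^{C-B},
$$
where the inner sum runs over the balanced, incompatible $\mathbf c$ counted in Step 1. With $B=C+2$, we get $\Sigma\le p_n^*$ eventually, almost surely.

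*Step 3: the structure of a compatible pair.* Take expectations under $\mathrm P_{\boldsymbol\eta}(\cdot\mid\mathbf z)$. Compatibility and Hoeffding's inequality give
$$
|\mathrm ER_{ib}|\le2\sqrt n\log n,\qquad\Big|\sum_{i:\,c_i=a}\mathrm ER_{ib}\Big|\le2n\log n. \tag{3}
$$
If $z_i=z_{i'}$, the uncentered row sums of $i$ and $i'$ have the same means up to $O(1)$. The first bound and Assumption 3 then force $c_i=c_{i'}$. So each nonempty class $h$ of $\mathbf z$ lies inside a true community $a(h)$.

Next, $\mathrm EU\ge\sum_{i,b}|\mathrm ER_{ib}|^2-Cn$. The difference $U-\mathrm EU$ is a centered quadratic form as in Step 2, plus a linear form whose coefficients are $O(\sqrt n\log n)$ by (3). It is therefore $O(n^{3/2}\log^2n)$, except with probability $e^{-\kappa\log^2n}$. Compatibility gives
$$
\sum_{i,b}|\mathrm ER_{ib}|^2\le Cn^{3/2}\log^2n. \tag{4}
$$

*Step 4: a net for all $n\in[N,2N)$.* Discard the empty classes. Put $x_h=Nn_h/n$ and $r_h=\lceil\sqrt{x_h}\rceil^2$. Then $r_h\asymp n_h$ and $|r_h-x_h|\le2\sqrt{r_h}$. Let $\pi'_h=r_h/\sum_{h'}r_{h'}$. The Kullback–Leibler divergence of $(n_h/n)$ from $\pi'$ is at most $N^{-1}\sum_h(r_h-x_h)^2/r_h\le4K/N$. Hence $\pi^{\mathbf z}\le C(\pi')^{\mathbf z}$ for every $\pi$.

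For block $(h,h')$, divide each side of $\Xi$ into $\lceil\sqrt{r_hr_{h'}}\log N\rceil$ equal parts, and choose $\boldsymbol\eta'$ by (2). Put $\xi_{hh'}=\bar\phi(\eta'_{hh'})-\bar\phi(\eta^0_{a(h)a(h')})$. We claim that
$$
\Big|\sum_{a(h)=a}r_h-N\pi_a^0\Big|\le C\sqrt N\log N,\qquad|\xi_{hh'}|\le C\sqrt{N/(r_hr_{h'})}, \tag{5}
$$
$$
\Big|\sum_{a(h')=b}r_{h'}\xi_{hh'}\Big|\le\frac{CN^{3/4}\log N}{\sqrt{r_h}},\qquad\Big|\sum_{a(h)=a,\ a(h')=b}r_hr_{h'}\xi_{hh'}\Big|\le CN\log N. \tag{6}
$$
With $x_h$ and $\boldsymbol\eta$ on the left-hand sides, these follow in order from balance, $\mathcal E\le Cn$, (4) and (3). Rounding preserves (5). By (5), it changes the two sums in (6) by $O(\sqrt{N/r_h})$ and $O(N)$. This proves the claim.

We now count the solutions of (5)–(6). Call one largest class in each true community *main*, and call the other $m'\le K-K_0$ classes *minor*. Main classes have $r_h\ge\kappa N$. Choose the unknowns in the following order, using Lemma 1(a) and ignoring powers of $\log N$.

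1. Each minor $r_h$ is a perfect square and has $N^{1/2}$ choices. The main ones are then fixed by (5).
2. Each minor–minor entry has $N^{d/2}$ choices, by (5).
3. Each minor–main entry then has $N^{d/4}$ choices, by the first part of (6).
4. Each main–main entry is then fixed by the second part of (6).

The total exponent is $m'/2+dm'(m'+1)/4+dm'K_0/4\le D(K_0,K)$. So the triples $(a(\cdot),\pi',\boldsymbol\eta')$ lie in a deterministic set $\mathcal N_N$ of size at most $N^{D(K_0,K)}(\log N)^C$.

*Step 5: a martingale.* The compatible labelings contribute at most $Cp_n^*M_n$ to $\mathcal L_n(\theta)$, where
$$
M_n=\frac1{p_n^*}\sum_{\mathcal N_N}\ \sum_{\mathbf z:\ a(z_i)=c_i\ \forall i}(\pi')^{\mathbf z}p_{\boldsymbol\eta'}(\mathbf X\mid\mathbf z).
$$
This is a sum of $|\mathcal N_N|$ likelihood ratio martingales for $(\mathbf c,\mathbf X)$. By Ville's inequality, $\sup_nM_n\le|\mathcal N_N|\log^2N$ except with probability $\log^{-2}N$. These probabilities are summable over $N=2,4,8,\dots$. ∎

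**Proposition 2.** *Almost surely for all large $n$, simultaneously for all $K$, and with $C$ independent of $K$,*
$$
\ell_n(K)-\ell_n(K_0)\le\frac{dK(K+1)}4(\log n+C\log\log n)+CK\log n .
$$

*Proof.* Fix the class sizes. Apply Lemma 2, and then (2) with mesh of order $1/(\sqrt{n_hn_{h'}}\log n)$. Assign to each block the nearest entry of $\boldsymbol\eta^0$, which can be done in at most $K_0^{2K^2}$ ways. Measured in mesh units from these entries, $\boldsymbol\eta'$ lies in a ball of squared radius $R^2\le CE_{n,K}\log^2n$, in dimension at most $q=dK(K+1)/2$. By a volume bound, the ball contains at most $\{C(1+R^2/q)\}^{q/2}\le(Cn\log^2n)^{q/2}$ lattice points.

Since $\pi^{\mathbf z}\le w(\mathbf z)$, it follows that $\sup_\theta\mathcal L_n(\theta)$ is at most $e^{-n}p_n^*$ plus $e^{K^2}$ times a sum of at most $(n+1)^KK_0^{2K^2}(Cn\log^2n)^{q/2}$ fixed probability densities of $\mathbf X$. Divide by $\mathcal L_n(\theta^0)$, apply Markov's inequality with a factor $n^2K^2$, and use (1). ∎

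### S3. Small planted groups

Fix $m\ge1$ and $\varepsilon\in(0,1)$, and let $N\to\infty$. In S3 and S4 we condition on true labels satisfying
$$
\big|\#\{i\le n:c_i=a\}-n\pi_a^0\big|\le N^{2/3}\qquad\text{for all $a$ and all }n\le2N .
$$
This event has probability tending to one. Put
$$
\rho=N^{-\varepsilon},\qquad L=\log(1/\rho),\qquad k=\pi_1^0\rho N,\qquad H=mkL,\qquad\omega=2\sqrt{L/(mk)} .
$$
We choose small constants $\delta_0,\delta_1$ first, then a much smaller $\delta$, and finally take $N$ large. Unless indicated, $C$, $\kappa$ and the constants in $O(\cdot)$ do not depend on $\delta_0,\delta_1,\delta,\varepsilon$. We omit integer parts.

Let $A_{ab}=(-1)^{\min(a,b)}$ for $a,b\in[m]$, and write $A(x,y)=x^\top Ay$. Subtracting successive rows shows that $A$ is invertible. Its row sums, $-(m-a+1)$ for odd $a$ and $m-a$ for even $a$, are distinct. Fix $\zeta\in\mathbb R^d$ with $\zeta^\top I(\eta^0_{11})\zeta=1$.

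A *marking* $u$ gives each node of community 1 a vector $u_i\in\{0,e_1,\dots,e_m\}$, and gives all other nodes $0$. Group $a$ consists of the nodes marked with the basis vector $e_a$. The support of $u$ is the union of the groups, and $|u|$ is its size. The distance between two markings is the number of nodes at which they differ.

Let $u'$ be random, either with independent marks that are nonzero with probability $O(\rho)$, or uniform with group sizes $O(k)$. If $|u|=O(k)$, then
$$
\mathrm P(\text{the supports of $u,u'$ share at least $j$ nodes})\le\binom{|u|}j(C\rho)^j\le e^{-jL+Ck}. \tag{7}
$$

For an array $\Delta=(\Delta_{ij})$, let $\mathrm P_\Delta$ be the law with dyad parameters $\eta^0_{c_ic_j}+\Delta_{ij}$. Let $\Lambda_n=\prod_{i<j\le n}r_{ij}$ be its likelihood ratio with respect to $\mathrm P_0$. For $n=sN$ with $s\in[0.8,2]$, call $(u,\Delta)$ *standard at $n$* if, on the first $n$ nodes, each group has $sk\{1+O(\delta)\}$ members and
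$$
\max_{i<j}|\Delta_{ij}-\omega A(u_i,u_j)\zeta|=O(\delta\omega),\qquad\sum_{i<j}|\Delta_{ij}-\omega A(u_i,u_j)\zeta|^2=O(\delta^2H).
$$
In that case $\frac12\sum_{i<j}|\Delta_{ij}|_I^2=\{s^2+O(\delta)\}H$ and $\sum_{i<j}|\Delta_{ij}|^3=o(H)$. Lemma 1(b) and Chernoff's bound give a constant $C_1$ such that
$$
\mathrm P_\Delta\big(|\log\Lambda_n-s^2H|>C_1\delta H\big)\le e^{-\kappa\delta^2H}. \tag{8}
$$
The groups thus gain about $s^2H$ in log-likelihood, while their labels cost about $sH$. The two balance at $n=N$.

**Lemma 3.** *Let $(u,\Delta)$ and $(u',\Delta')$ be standard at $n=sN$, with $s\le1+O(\delta)$. On the first $n$ nodes, suppose the supports share $j\ge\delta_0k$ nodes and the distance exceeds $\delta_1k$. Then, for some $\gamma_0=\gamma_0(\delta_0,\delta_1)>0$,*
$$
\mathrm E_0\big[\Lambda_n\Lambda_n';\ \max(\log\Lambda_n,\log\Lambda'_n)\le\{s^2+O(\delta)\}H\big]\le e^{jL-\gamma_0H}.
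$$

*Proof.* Define the overlap table and two summaries of it by
$$
J=\frac1{sk}\sum_{i\le n}u_iu_i'^\top,\qquad x=\frac1m\sum_{a,a'}J_{aa'},\qquad y=\max\Big\{0,\frac1{m^2}\sum J_{aa'}J_{bb'}A_{ab}A_{a'b'}\Big\}.
$$
Then $jL=sxH$ and $y\le x^2$. Also $\sum_{i<j}\Delta_{ij}^\top I\Delta'_{ij}\le\{2s^2y+O(\delta)\}H$.

Put $t=1/(1+y)$. On the stated event, bound $(\Lambda_n\Lambda_n')^{1-t}$ by its maximum, and apply Lemma 1(b) to $(\Lambda_n\Lambda_n')^t$. The logarithm of the expectation is at most
$$
\{2(1-t)+2t^2(1+y)-2t\}s^2H+O(\delta H)\le\frac{2y}{1+y}\,sH+O(\delta H).
$$
It remains to bound $x-2y/(1+y)$ away from zero.

Consider the compact set of nonnegative tables with row and column sums at most one. There, $x-2y/(1+y)\ge x(1-x)^2/(1+x^2)$, and the left side vanishes only if $x=0$ or $x=y=1$. In the latter case, $J$ is doubly stochastic and every permutation in its support preserves $A$. The row sums of $A$ are distinct, so Birkhoff's theorem shows that $J$ is the identity.

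Our table is within $O(\delta)$ of this compact set. The hypotheses keep it at distance $\kappa\delta_0$ from zero and $\kappa\delta_1$ from the identity. The claim follows for small $\delta$. ∎

Let $S_{ij}$ be the score of dyad $(i,j)$ at its true parameter, and put $y_{ij}=\zeta^\top S_{ij}$. For markings $w$ of the first $sN$ nodes, with $s\in\{0.8,1\}$, define
$$
\Phi_s(w)=\omega\sum_{i<j}A(w_i,w_j)y_{ij}-0.9h|w|,\qquad h=4sL .
$$

**Lemma 4.** *Let $(u,\Delta)$ be standard at $sN$, and let $t_0\ge1$ satisfy $\log(k/t_0)\le\delta^3L$. With $\mathrm P_\Delta$-probability at least $1-e^{-\kappa\delta^2L}$, every $w$ at a distance $t\in[t_0,3\delta_1k]$ from $u$ has $\Phi_s(w)<\Phi_s(u)$.*

*Proof.* Within community 1, $y_{ij}$ has mean $\omega A(u_i,u_j)+O(\delta\omega)$. For $x=O(\omega)$, its centered log moment generating function at $x$ is at most $\{1+o(1)\}x^2/2$. Note that $\omega^2smk=h$.

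Suppose $w$ adds $t_1$ nodes to the support. To first order, adding a node changes the mean of $\Phi_s$ by $-0.9h$, deleting one changes it by $-0.1h$, and moving one to another group changes it by at most $-2h/m$. Pairs of changed nodes contribute $O(\omega^2t^2)$. Hence
$$
\mathrm E_\Delta\{\Phi_s(w)-\Phi_s(u)\}\le-0.9ht_1-\kappa h(t-t_1)+C(\delta_1+\delta)ht .
$$

Let $w^\circ$ be $w$ with the added nodes unmarked. There are at most $(Ck/t)^t\le e^{2\delta^3Lt}$ choices of $w^\circ$. The variable $\Phi_s(w^\circ)-\Phi_s(u)$ has variance $O(Lt)$. It exceeds its mean by $\delta ht$ with probability at most $e^{-\kappa\delta^2Lt}$.

Given $t$ and $t_1$, there are at most $e^{Lt_1+4\delta^3Lt}$ choices of $w$. The variable $\Phi_s(w)-\Phi_s(w^\circ)$ has variance at most $(1+C\delta_1)ht_1$. Apply Chernoff's bound with parameter $0.85$. Since $0.85^2h/2>1.15L$, this variable exceeds its mean by $0.85ht_1+\delta ht$ with probability at most $e^{-1.1Lt_1-\kappa\delta Lt}$.

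Sum these probabilities over all choices. Outside the exceptional event, $\Phi_s(w)-\Phi_s(u)\le-\kappa ht+C(\delta_1+\delta)ht<0$. ∎

### S4. The lower bound

**Proposition 3.** *Fix $K>K_0$ and a small $\varepsilon>0$. For all large $N$, with probability at least $\kappa$, some $n\in[0.9N,2N]$ satisfies*
$$
\ell_n(K)\ge\log p_n^*+\{D(K_0,K)-C\sqrt\varepsilon\}\log N .
$$

*Proof.* Take $m=K-K_0$ and $\nu=N^{-3/4}$.

*Step 1: the alternatives.* Mark the nodes of community 1 independently, with $\mathrm P(u_i=e_a)=\rho p_a$. Put $v_i=u_i-\rho p$ in community 1, and $v_i=0$ elsewhere. Let
$$
\Delta_{ij}=\omega W(v_i,v_j)+\nu\{V_{c_j}v_i+V_{c_i}v_j\}.
$$
Here $W$ is a symmetric bilinear map $\mathbb R^m\times\mathbb R^m\to\mathbb R^d$, and $V_1,\dots,V_{K_0}$ are $d\times m$ matrices. Each coordinate of $(p,W,V)$ stays within $\delta$ of the corresponding coordinate of $(\mathbf 1,A\zeta,0)$.

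For large $N$, this defines a block model $\theta\in\Theta_K$. Let $\mathcal T$ be a grid of these parameters, with spacing $N^{-1/2+5\varepsilon}$ for $p,W$ and spacing $N^{-1/4+5\varepsilon}$ for $V$. Then $|\mathcal T|\ge N^{D(K_0,K)-C\varepsilon}$.

Write $\Lambda_n(\theta,u)$ for the likelihood ratio given the marks, and $\Lambda_n(\theta)=\mathrm E_u\Lambda_n(\theta,u)$. Then
$$
\mathcal L_n(\theta)\ge p_n^*\Lambda_n(\theta). \tag{9}
$$
Let $\mathrm Q$ be the law obtained by drawing $\theta$ uniformly from $\mathcal T$, then $u$, then $\mathbf X$. Call $u$ *regular* if $\max_{n\le2N}|\sum_{i\le n}v_i|\le k^{2/3}$. This has $\mathrm Q$-probability tending to one. It makes $(u,\Delta)$ standard at every $n\in[0.8N,2N]$, since $\sum_i|v_i-u_i|^2=o(k)$ and $\nu^2Nk=o(H)$.

*Step 2: nearby markings determine the parameter.* We define a property, called *identified*, of a regular pair $(\theta,u)$ and the data on the first $0.9N$ nodes. It will hold with $\mathrm Q$-probability tending to one, and it will satisfy the following deterministic statement.

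> (★) If $(\theta,u)$ and $(\theta',u')$ are both identified, and $u,u'$ are within distance $\delta_1k$ on the first $0.8N$ nodes, then $\theta=\theta'$.

Let $\widehat w$ maximize $\Phi_{0.8}$ among markings within distance $3\delta_1k$ of $u$, with ties broken in a fixed order. The first requirement is that $\widehat w$ lie within distance $\delta_1k$ of $u$. By Lemma 4, this holds with probability tending to one. In the situation of (★), each of the two maximizers lies in the other's search region, so they coincide.

Call the nodes in $(0.8N,0.9N]$ *fresh*. For a fresh node $i$ in community 1, define $Y_i\in\mathbb R^m$ by
$$
Y_{ia}=\frac1{0.8k\omega}\sum_{j:\ \widehat w_j=e_a}y_{ij}.
$$
Put $Y_i=0$ for the other fresh nodes, and $\widetilde Y_i=(1,Y_i)$.

Condition on $\theta$ and on the marks and data of the first $0.8N$ nodes. The pairs $(u_i,Y_i)$ in community 1 are then independent and identically distributed, with bounded moments of each fixed order. Lemma 1(b) gives three facts.

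- $\mathrm E(Y_i\mid u_i)=\mathrm EY_i+Gv_i$ for a matrix $G=A+O(\delta_1)$.
- The covariance of $Y_i$ given $u_i$ is $\Sigma_0+O(\omega)$, where $\Sigma_0$ depends only on $\widehat w$.
- Its third cumulants given $u_i$ are $O(\omega)$.

If $C_2,C_3$ are the cumulant tensors of $u_i$, the second and third cumulants of $Y_i$ are therefore
$$
\Sigma_0+G^{\otimes2}C_2+O(\omega),\qquad G^{\otimes3}C_3+O(\omega). \tag{10}
$$

Let $T_0$ be the average of $\widetilde Y_i^{\otimes3}$ over fresh $i$ in community 1. For $b\in[K_0]$, let $T_b$ be the average of $S_{ij}\otimes\widetilde Y_i\otimes\widetilde Y_j$ over fresh $i\ne j$ with $c_i=1$ and $c_j=b$. The entries of $T_0$ have variance $O(1/N)$. Those of $T_b$ have variance $O(N^{-2}+\omega^2/N)$, because given all $(u_i,Y_i)$, the scores of distinct fresh dyads are independent with means $O(\omega)$. The second requirement is
$$
|T_0-\mathrm ET_0|\le N^{-1/2+\varepsilon},\qquad|T_b-\mathrm ET_b|\le N^{-1+\varepsilon}\quad(b\in[K_0]).
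$$
By Chebyshev's inequality, it holds with probability tending to one.

We now prove (★), using the moment identification familiar from Gaussian mixtures (Hsu and Kakade (2013)). Both pairs give the same $\widehat w$, and hence the same statistics. Their values of (10) therefore differ by $O(N^{-1/2+\varepsilon})$.

The map $(p,G)\mapsto\rho^{-1}(G^{\otimes2}C_2,G^{\otimes3}C_3)$ is polynomial in $(p,G,\rho)$. At $\rho=0$ it equals $(\sum_ap_ag_a^{\otimes2},\sum_ap_ag_a^{\otimes3})$, where $g_a$ are the columns of $G$. Its differential at $(\mathbf 1,A)$ is injective. To see this, change coordinates so that $g_a=e_a$, and take $(\dot p,\dot g)$ in the kernel. The entries $(a,a,b)$ with $b\neq a$ give $\dot g_{ab}=0$. The diagonal entries give $\dot p_a+2\dot g_{aa}=\dot p_a+3\dot g_{aa}=0$, so the kernel is trivial. For small $\delta_1$ and large $N$, the map thus has a Lipschitz inverse on the relevant neighborhood, and
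$$
|p-p'|+|G-G'|\le CN^{-1/2+2\varepsilon}.
$$
The same bound holds for the two values of $\Gamma=C_2G^\top/\rho$, a matrix with bounded inverse.

Put $\bar Y_i=Y_i-\mathrm EY_i$. Since the $v_i$ are centered, Lemma 1(b) gives, for fresh $i$ in community 1,
$$
\mathrm E(S_{ij}\otimes\bar Y_i\otimes\bar Y_j)=\omega\rho^2I(\eta^0_{11})\,W(\Gamma\,\cdot,\Gamma\,\cdot)+O(\omega^2)\qquad(c_j=1),
$$
$$
\mathrm E(S_{ij}\bar Y_i^\top)=\nu\rho\,I(\eta^0_{1b})V_b\Gamma+O(\omega^2)\qquad(c_j=b).
$$
The left sides are determined by $\mathrm ET_b=O(\omega)$ and $\mathrm EY_i$. For the two pairs they differ by $O(N^{-1+\varepsilon}+\omega N^{-1/2+\varepsilon})$. Since $N^{-1/2}\le\omega\le N^{-1/2+\varepsilon}$, we obtain
$$
|W-W'|\le CN^{-1/2+4\varepsilon},\qquad|V-V'|\le CN^{-1/4+3\varepsilon}.
$$
All the differences are below the grid spacings. This proves (★).

*Step 3: stopping the network.* We first bound the effect of one node. Under the law with parameter $\theta$, Jensen's inequality and Lemma 1(b) give, for fixed $q\ge1$ and large $N$,
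$$
\mathrm E_\theta\Big\{\frac{\Lambda_{n+1}(\theta)}{\Lambda_n(\theta)}\Big\}^q\le\mathrm E_u\prod_{i\le n}\mathrm E_0\,r_{i,n+1}^{\,q+1}\le\mathrm E_u\exp\{Cq^2(\omega^2|u|+1)\}\le e^{Cq^2L}.
$$
Take $q=\varepsilon^{-1/2}$ and use a union bound. There is $C_2$ such that, with $\mathrm Q$-probability tending to one,
$$
\Lambda_{n+1}(\theta)\le N^{C_2\sqrt\varepsilon}\Lambda_n(\theta)\qquad\text{for all }n<2N. \tag{11}
$$

Set $x_N=|\mathcal T|N^{-C_2\sqrt\varepsilon}$ and $N'=(1+C_3\delta)N$. Let $\tau$ be the first $n\ge0.9N$ with $\max_{\theta\in\mathcal T}\Lambda_n(\theta)\ge x_N$, capped at $N'$. Let $\mathcal S$ be the event that the level has been reached by time $N'$.

For regular $u$, the marks of the first $sN$ nodes have probability $e^{-\{s+O(\delta)\}H}$. By (8), with $\mathrm Q$-probability tending to one,
$$
\log\Lambda_{N'}(\theta)\ge(s^2-s-C\delta)H\ge\delta H\qquad\text{at }s=1+C_3\delta,
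$$
provided $C_3$ is large. Hence $\mathrm Q(\mathcal S)\to1$. By (9), it suffices to prove that $\mathrm P_0(\mathcal S)\ge\kappa$.

Call $(\theta,u)$ *good at $n$* if it is regular and identified, and $\log\Lambda_n(\theta,u)\le\{(n/N)^2+C_1\delta\}H$. By (8), the pair drawn under $\mathrm Q$ is good at every $n\in[0.9N,N']$ with probability tending to one. Define
$$
Z_n=\frac1{|\mathcal T|}\sum_{\theta'\in\mathcal T}\mathrm E_{u'}\big[\Lambda_n(\theta',u');\ (\theta',u')\text{ good at }n\big].
$$
Changing measure on each event $\{\tau=n\}$ gives, for any $B$,
$$
\mathrm Q(\mathcal S,\ \text{good at }\tau,\ Z_\tau\le B)=\mathrm E_0(Z_\tau;\ \mathcal S,\ Z_\tau\le B)\le B\,\mathrm P_0(\mathcal S). \tag{12}
$$
It remains to show that $Z_\tau$ is bounded in $\mathrm Q$-probability. We split it according to how $u'$ compares with the drawn marking $u$ on the first $\tau$ nodes.

*Step 4: markings within distance $\delta_1k$.* Suppose $(\theta,u)$ is good and (11) holds. If $\tau>0.9N$, then by (★) only $\theta'=\theta$ contributes. The contribution is at most $\Lambda_\tau(\theta)/|\mathcal T|\le1$. If $\tau=0.9N$, then (7) and the truncation bound the contribution by $\exp\{(0.81-0.9+C\delta_1)H\}\le1$.

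*Step 5: other markings that share at least $\delta_0k$ nodes.* For each $n\le N'$, apply Lemma 3 and (7), and sum over the number of shared nodes. On the event that $(\theta,u)$ is good, the $\mathrm Q$-expectation of this part of $Z_n$ is at most $e^{-\gamma_0H/2}$. The sum over $n$ tends to zero.

*Step 6: markings that share fewer than $\delta_0k$ nodes.* Fix regular $(\theta,u)$ and $(\theta',u')$. Let $n^*\le2N$ be the last time at which they share fewer than $\delta_0k$ nodes, and put $\chi_{ij}=\mathrm E_0\{(r_{ij}-1)(r'_{ij}-1)\}$. The process $\Lambda_n(\theta,u)\Lambda_n(\theta',u')/\prod_{i<j\le n}(1+\chi_{ij})$ is a martingale with mean one. Hence
$$
\mathrm E_0\{\Lambda_\tau(\theta,u)\Lambda_\tau(\theta',u');\ \tau\le n^*\}\le\max_{n\le n^*}\exp\Big(\sum_{i<j\le n}\chi_{ij}\Big). \tag{13}
$$

Any function of a mark is affine in $v_i$. So $r_{ij}-1$ is exactly the sum of a constant term, terms linear in $v_i$ or $v_j$, and a bilinear term, with coefficients in $L^2$. The remainder $r_{ij}-1-\Delta_{ij}^\top S_{ij}$ has norm $O(\omega^2|v_i|^2|v_j|^2+\nu^2)$. Averaging over one or both marks shows that the three kinds of coefficients have norms
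$$
O(\omega^2\rho^2+\nu^2)=O(\nu^2/\omega),\qquad O(\nu+\omega^2\rho)=O(\nu),\qquad O(\omega).
$$
With $\tilde v_i=(\nu/\omega,v_i)$, we can therefore write $r_{ij}-1=\omega\,g_{c_ic_j}(\tilde v_i,\tilde v_j)$ for uniformly bounded bilinear maps $g_{ab}$ into $L^2$. Summing within pairs of communities, and then removing the terms $i=j$, gives
$$
\sum_{i<j\le n}\chi_{ij}\le C\omega^2\sum_a\Big|\sum_{i\le n,\ c_i=a}\tilde v_i\tilde v_i'^\top\Big|^2+C\omega^2\sum_{i\le n}|\tilde v_i|^2|\tilde v_i'|^2 .
$$

Let $M_n$ be the largest absolute entry of $\sum_{i\le n}v_iv_i'^\top$. In the first term, the entries involving $\nu/\omega$ contribute $O(N^2\nu^4/\omega^2+\nu^2k^{4/3})=o(1)$. The sum in the second term is $O(M_n+\rho k)$, and $\omega^2\rho k\to0$. Therefore
$$
\sum_{i<j\le n}\chi_{ij}\le1+CLM_n^2/k,\qquad\text{and}\qquad M_n\le2\delta_0k\ \text{ for }n\le n^* .
$$

For independent $u,u'$, the entries of $\sum_i v_iv_i'^\top$ are sums of independent centered terms with total variance $O(\rho k)$. Bennett's inequality gives
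$$
\mathrm P\Big(\max_{n\le2N}M_n\ge yk\Big)\le Ce^{-\psi(y)},\qquad\psi(y)=\kappa ky\log(1+y/\rho).
$$
For $y\le2\delta_0$, concavity gives $\log(1+y/\rho)\ge yL/(4\delta_0)$. Choose $\delta_0$ so small that $CLky^2\le\psi(y)/2$ on this range. The average of (13) over regular $u,u'$ is then at most $C$. This bounds the $\mathrm Q$-expectation of the remaining part of $Z_\tau$ on the event that $u$ is regular.

By Steps 4–6 and Markov's inequality, the left side of (12) is at least $1/2$ for a constant $B$ and all large $N$. Thus $\mathrm P_0(\mathcal S)\ge1/(2B)$. ∎

### S5. Proofs of the theorems

**Proof of Theorem 1.** Proposition 1 and (1) give the upper bound. With $K=K_0$, they also give
$$
\ell_n(K_0)=\log p_n^*+O(\log\log n)\qquad\text{almost surely.} \tag{14}
$$
With positive probability, the event in Proposition 3 occurs for infinitely many $N$. By (14), the upper limit in the theorem is at least $D(K_0,K)-C\sqrt\varepsilon$ with positive probability.

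This last event is invariant under finite permutations of the nodes, so the Hewitt–Savage argument applies. Approximate it by an event determined by nodes $1,\dots,n$. By exchangeability, it is equally well approximated by the copy of that event on nodes $n+1,\dots,2n$, which is independent of the first. Its probability therefore equals its own square, and so is one. Let $\varepsilon\downarrow0$ along a sequence. ∎

**Proof of Theorem 2.** Part (b) follows directly from Theorem 1.

For (a), first let $K<K_0$. Under any $\mathbf z$, each true community has at least $\kappa n$ nodes in some class, and two communities must share such a class. Their rows differ, so $\mathcal E(\mathbf z,\boldsymbol\eta)\ge\kappa n^2$ for every $\boldsymbol\eta$. Lemma 2 and (1) give $\ell_n(K)\le\ell_n(K_0)-n$ eventually, which excludes underestimation.

If the candidates are unbounded, Proposition 2 and $\liminf a(K)/K^2>d/4$ exclude all $K$ above a fixed constant simultaneously. Theorem 1 excludes the finitely many remaining $K>K_0$. ∎

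**Proof of Theorem 3.** Use the setting of S3 with $m=2$, $\varepsilon=1-\delta^4$ and $n=N$, so that $k\asymp N^{\delta^4}$. Constants may now depend on $\delta$, except in the applications of Lemmas 3 and 4 and in the choice of $\delta_0$.

Let $\mathcal K$ be the set of integer pairs $\mathbf k=(k_1,k_2)$ with $|k_a-k|\le\delta k$, so that $|\mathcal K|\asymp k^2$. Let $\mathcal U_{\mathbf k}$ be the set of markings of the first $N$ nodes with these group sizes. Then $\log|\mathcal U_{\mathbf k}|=\{1+O(\delta)\}H$.

For $u\in\mathcal U_{\mathbf k}$, put $\Delta_{ij}=b_{\mathbf k}\,\omega A(u_i,u_j)\zeta$, and let $\Lambda(u)$ be the likelihood ratio. By continuity, choose $b_{\mathbf k}=1+O(\delta)$ such that
$$
\mathrm E_\Delta\log\Lambda(u)=\log\big(k^{5/4}|\mathcal U_{\mathbf k}|\big).
$$
Let $\mathcal B_u$ be the event that $\log\Lambda(u)$ is within one of this value. The variable $\log\Lambda(u)$ is a sum of order $k^2$ independent terms, with variances of order $\omega^2$ and third absolute moments $O(\omega^3)$. The Berry–Esseen error is $O(1/k)$, so $\beta_{\mathbf k}:=\mathrm P_\Delta(\mathcal B_u)\ge\kappa H^{-1/2}$.

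Let $\mathcal C_u$ be the event that $u$ is the strict maximizer of $\Phi_1$ within distance $3\delta_1k$. Lemma 4 with $t_0=1$ shows that it fails under $\mathrm P_\Delta$ with probability $o(\beta_{\mathbf k})$. Hence
$$
Z=\frac1{|\mathcal K|}\sum_{\mathbf k\in\mathcal K}\frac1{\beta_{\mathbf k}|\mathcal U_{\mathbf k}|}\sum_{u\in\mathcal U_{\mathbf k}}\Lambda(u)\,1_{\mathcal B_u\cap\mathcal C_u}
$$
has $\mathrm E_0Z\to1$. We split $\mathrm E_0Z^2$ into four kinds of pairs $(u,u')$.

1. *Disjoint supports.* After dropping $\mathcal C_u$ and $\mathcal C_{u'}$, the two factors are independent. These pairs contribute at most one.
2. *Supports sharing $1\le j<\delta_0k$ nodes.* Only common dyads matter, so $\mathrm E_0\{\Lambda(u)\Lambda(u')\}\le e^{C\omega^2j^2}\le N^{j/4}$ for small $\delta_0$. By the first inequality in (7), the contribution is at most $CH\sum_{j\ge1}(Ck^2N^{-3/4})^j=o(1)$.
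3. *Distance at most $\delta_1k$.* The events $\mathcal C_u$ and $\mathcal C_{u'}$ force $u=u'$. The contribution is at most $Ck^{5/4}H^{1/2}/|\mathcal K|=o(1)$.
4. *All other pairs.* By Lemma 3 and (7), the contribution is at most $CHe^{-\gamma_0H/2}=o(1)$.

Thus $\mathrm P_0(Z>0)\to1$. On this event, some $u\in\mathcal U_{\mathbf k}$ has $\Lambda(u)\ge e^{-1}k^{5/4}|\mathcal U_{\mathbf k}|$. Let $\theta\in\Theta_{K_0+2}$ have the corresponding dyad parameters, with mark probabilities equal to the empirical proportions of $u$ in community 1. By Stirling's formula, $u$ has probability at least $\kappa/(k|\mathcal U_{\mathbf k}|)$. Therefore $\mathcal L_N(\theta)\ge\kappa k^{1/4}p_N^*$. By (14), the theorem holds with $\gamma=\delta^4/5$. ∎
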